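\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bool}{\mathbb{B}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\bnd}[1]{\mathsf{bnd}(#1)}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\sem}[1]{[\![ #1 ]\!]}
\newcommand{\up}{\blacktriangle}
\newcommand{\down}{\blacktriangledown}
\renewcommand{\le}{\leqslant}

\title{Bisimilarity of Closed Boolean Equation Systems\\
through Induction on Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
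We give a short, self-contained proof of a theorem of Reniers and Willemse:
formulae that are bisimilar in the \emph{structure graphs} of two closed
Boolean equation systems have the same truth value. As in their examples,
nested connectives in these graphs are flattened within a formula, but not
through variables. The proof is an induction on the total number of equations
in the two systems, and works directly from the recursive definition of a
solution. It needs no normal form, reordering of equations, fixed-point theorem
or game. The same induction yields the known soundness of \emph{consistent
consequence} for closed systems.
\end{abstract}

\section{Introduction}

A \emph{Boolean equation system}~\cite{Mad97} is a finite list of equations over
the truth values, each asking for either a least or a greatest solution, with
earlier equations taking priority over later ones. Model checking and
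equivalence checking give rise to very large systems, which one would like to
shrink before solving them. For this purpose Reniers and Willemse~\cite{RW10}
attach a \emph{structure graph} to every closed system. Their main
result~\cite[Theorem~4.5]{RW10} is that bisimilar nodes of such graphs have the
same truth value.

The difficulty in proving this is a mismatch. A solution is defined one equation
at a time, whereas a bisimulation may relate one equation to many, and ignores
the order within a block of like-signed equations. The recursions that define
the two solutions therefore do not run in step. The usual remedy is to replace
the definition first, by a characterisation in terms of strategies or of
simultaneous fixed points of blocks.

We show that this replacement is unnecessary. Call a pair of related variables a
\emph{conflict} if the first is true and the second is false. We prove the
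following for solutions of any two suffixes of the systems, aligned or not:
\begin{quote}
\emph{If every conflict is between variables that the two suffixes bind, then
there is no conflict.}
\end{quote}
In a shortest counterexample, both leading variables take part in conflicts.
This forces their equations to have the same sign, and unfolding the definition
once, on one side only, gives a contradiction. The complete proof consists of
this argument (Lemma~\ref{lem:main}) and two routine inductions
(Lemmata~\ref{lem:basic} and~\ref{lem:local}). It uses no result from the
literature.

We work with the graphs that are described and drawn in~\cite{RW10}. The
deduction rules printed there can also be read as flattening through variables.
Under that reading the theorem is false, see Remark~\ref{rem:reading}.

\paragraph{Related Work.}
The proof in~\cite{RW10} eliminates constants, normalises the graph with the
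help of lemmata for moving and swapping equations, and then invokes the
corresponding theorem of Keiren and Willemse~\cite{KW09} for systems in standard
recursive form. The journal version by Keiren, Reniers and
Willemse~\cite{KRW12} uses choice functions, relying
on~\cite[Proposition~3.36]{Mad97}, and a characterisation by lassos of the
solutions of purely conjunctive and purely disjunctive systems. It also treats
open systems, which we do not consider.

Two further routes are available. One can transfer strategies along a
bisimulation of parity games (see~\cite{CKW18} for such relations), after
proving that solutions correspond to winning regions~\cite{Mad97}. One can also
apply a transfer theorem for nested fixed points, such as that of Baldan,
K\"onig and Padoan~\cite[Theorem~4.1]{BKP20}. That theorem compares systems with
the same sequence of signs, so each block must first be turned into a single
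vector equation by Beki\v{c}'s principle. Both routes need a characterisation of
solutions followed by a transfer argument. Lemma~\ref{lem:main} takes the place
of both steps.

Closest in spirit are Willemse's \emph{consistent correlations}~\cite{Wil10} and
the \emph{consistent consequence} of Gazda and Willemse~\cite{GW12}, formalised
in Coq by van Delft, Geuvers and Willemse~\cite{DGW17}. The idea of comparing
right-hand sides under environments that respect a relation is theirs, as is its
one-sided form. To our recollection their soundness proofs proceed block by
block; we have not compared them with ours line by line. What we contribute is
the induction over unaligned suffixes, which we have not seen elsewhere.

\paragraph{Outline.}
Sections~\ref{sec:prelim} and~\ref{sec:graphs} define equation systems and their
structure graphs. The theorem is proved in Section~\ref{sec:main}.
Section~\ref{sec:app} applies the argument to consistent consequence, and
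Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\emph{Formulae} are built from variables and the constants $\true$ and $\false$
by the binary connectives $\wedge$ and $\vee$. An \emph{environment} $\eta$ maps
variables to $\bool=\{\false,\true\}$. We order $\bool$ by $\false<\true$, and
environments pointwise. The value $\sem{f}\eta$ of a formula $f$ is defined as
usual, and is monotone in $\eta$. We write $\eta[X:=b]$ for $\eta$ with the
value at $X$ changed to $b$.

\begin{defn}\label{def:solution}
An \emph{equation system} is a finite sequence
$\E=(\sigma_1X_1=f_1)\cdots(\sigma_nX_n=f_n)$, where $\sigma_i\in\{\mu,\nu\}$,
the $X_i$ are distinct variables and the $f_i$ are formulae. We put
$\bnd{\E}=\{X_1,\dots,X_n\}$, and call $\E$ \emph{closed} if this set contains
every variable that occurs in some $f_i$. With $\epsilon$ the empty system,
$b_\mu=\false$ and $b_\nu=\true$, the \emph{solution} of a system in an
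environment $\eta$ is given by
\[
\sem{\epsilon}\eta=\eta,\qquad
\sem{(\sigma X=f)\,\F}\eta=
\sem{\F}\Bigl(\eta\bigl[X:=\sem{f}(\sem{\F}(\eta[X:=b_\sigma]))\bigr]\Bigr).
\]
\end{defn}

We write $f_X$ for the right-hand side of the equation for $X$. The \emph{rank}
of $X_i$, written $\rank(X_i)$, is the number of sign changes in the sequence
$\nu,\sigma_1,\dots,\sigma_i$. Thus ranks never decrease along a system, and the
rank of a variable is odd exactly when its sign is $\mu$.

The next lemma is standard, see for instance~\cite[Lemmas~3.6--3.8]{NP24}. We
include its proof.

\begin{lem}\label{lem:basic}
Let $\E$ be an equation system and let $\theta=\sem{\E}\eta$. Then:
\begin{enumerate}
\item[(a)] $\theta$ agrees with $\eta$ outside $\bnd{\E}$;
\item[(b)] $\theta$ is monotone as a function of $\eta$;
\item[(c)] $\theta(X)=\sem{f_X}\theta$ for all $X\in\bnd{\E}$.
\end{enumerate}
\end{lem}
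\begin{proof}
We use induction on the length of $\E$, the empty case being trivial. Let
$\E=(\sigma X=f)\,\F$. Claim (a), and claim (c) for the variables bound in $\F$,
are inherited from $\F$. Claim (b) holds because Definition~\ref{def:solution}
composes monotone maps. It remains to prove (c) for $X$. Put
$g(b)=\sem{f}(\sem{\F}(\eta[X:=b]))$, so that $\theta(X)=g(b_\sigma)$ and
$\sem{f}\theta=g(g(b_\sigma))$. These are equal, since the monotone map
$g\colon\bool\to\bool$ is either constant or the identity.
\end{proof}

\section{Structure Graphs for Closed Equation Systems}\label{sec:graphs}

The \emph{operands} of a conjunction are its maximal subformula occurrences that
are not conjunctions, and dually for a disjunction. For example, the operands of
$X\wedge(Y\wedge(Z\vee X))$ are $X$, $Y$ and $Z\vee X$. Operands are proper
subformulae, and a conjunction (disjunction) is equivalent to the conjunction
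(disjunction) of its operands.

\begin{defn}\label{def:graph}
Let $\E$ be closed. The nodes of the \emph{structure graph} $\G_\E$ are the
formulae with variables in $\bnd{\E}$. The decoration $d(t)$ of a node $t$ and
its edges $t\to u$ are as follows.
\begin{center}
\begin{tabular}{lll}
node $t$ & $d(t)$ & successors of $t$\\ \hline
$\true$ & $\{\top\}$ & none\\
$\false$ & $\{\bot\}$ & none\\
a conjunction & $\{\up\}$ & its operands\\
a disjunction & $\{\down\}$ & its operands\\
$X$, with $f_X$ a conjunction & $\{\rank(X),\up\}$ & the operands of $f_X$\\
$X$, with $f_X$ a disjunction & $\{\rank(X),\down\}$ & the operands of $f_X$\\
$X$, with $f_X$ a variable or constant & $\{\rank(X)\}$ & $f_X$
\end{tabular}
\end{center}
\end{defn}

\begin{defn}
A relation $R$ between the nodes of two structure graphs is a
\emph{bisimulation} if, for all $(t,t')\in R$, the nodes $t$ and $t'$ have equal
decorations, and
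\begin{itemize}
\item (forth) for every $t\to u$ there is $t'\to u'$ with $(u,u')\in R$;
\item (back) for every $t'\to u'$ there is $t\to u$ with $(u,u')\in R$.
\end{itemize}
Two nodes are \emph{bisimilar} if some bisimulation relates them.
\end{defn}

In~\cite{RW10} only a finite part of $\G_\E$, closed under successors, is
retained. A bisimulation between such parts is also one between the whole
graphs, so our setting includes theirs.

\begin{rem}\label{rem:reading}
Definition~\ref{def:graph} spells out the deduction rules
of~\cite[Section~3.3]{RW10}, with the premises $t\up$ and $t\down$ (and their
negations) referring to the leading connective of $t$. This is how the graphs in
Example~3.7 and Section~5 of that paper are drawn, and~\cite{KRW12} has explicit
rules for edges to operands that are bound variables.

If those premises were also allowed to match decorated variables, edges could
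skip a variable together with its rank, and the theorem would fail. Consider
\[
(\nu A=B\wedge B)\,(\mu B=(A\wedge A)\vee(A\wedge A))
\qquad\text{and}\qquad
(\mu B=(B\wedge B)\vee(B\wedge B)).
\]
The graphs reachable from $B$ would be the cycles $B\to A\wedge A\to B$ and
$B\to B\wedge B\to B$, both with decorations $\{1,\down\}$ and $\{\up\}$. Yet
$B$ is true in the first system and false in the second.
\end{rem}

\section{Invariance of the Solution under Bisimilarity}\label{sec:main}

Fix closed systems $\E$ and $\E'$ and a bisimulation $R$ between $\G_\E$ and
$\G_{\E'}$. Right-hand sides and ranks in $\E'$ are written $f'_{X'}$ and
$\rank'(X')$. Since related nodes have equal decorations, they are two variables
of equal rank, two conjunctions, two disjunctions, or the same constant.

\subsection{Conflicts}

\begin{defn}
A \emph{conflict} of a pair of environments $(\eta,\eta')$ is a pair of
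variables $(X,X')\in R$ with $\eta(X)=\true$ and $\eta'(X')=\false$.
\end{defn}

Lowering $\eta$ or raising $\eta'$ creates no new conflicts. In the absence of
conflicts, truth carries over along $R$.

\begin{lem}\label{lem:local}
If $(\eta,\eta')$ has no conflict, then:
\begin{enumerate}
\item[(a)] $\sem{t}\eta\le\sem{t'}\eta'$ for all $(t,t')\in R$;
\item[(b)] $\sem{f_X}\eta\le\sem{f'_{X'}}\eta'$ for all pairs of variables
$(X,X')\in R$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $(t,t')\in R$, and suppose that the inequality in (a) holds for all related
pairs of successors of $t$ and $t'$. Then (forth) and (back), respectively, give
\begin{equation}\label{eq:succ}
\bigvee_{t\to u}\sem{u}\eta\le\bigvee_{t'\to u'}\sem{u'}\eta'
\qquad\text{and}\qquad
\bigwedge_{t\to u}\sem{u}\eta\le\bigwedge_{t'\to u'}\sem{u'}\eta'.
\end{equation}
Now (a) follows by induction on $t$: it is trivial for constants, it is the
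hypothesis for variables, and it is~\eqref{eq:succ} for disjunctions and
conjunctions. Hence~\eqref{eq:succ} also holds for $(t,t')=(X,X')$. Its first
inequality is (b) if $X$ and $X'$ are decorated by $\down$, and its second
inequality is (b) otherwise.
\end{proof}

\subsection{Induction on Suffixes}

A \emph{suffix} of a system is obtained by deleting zero or more equations from
its front. It need not be closed. Ranks always refer to the full systems $\E$
and $\E'$.

\begin{lem}\label{lem:main}
Let $\F$ and $\F'$ be suffixes of $\E$ and $\E'$, and let $\theta=\sem{\F}\eta$
and $\theta'=\sem{\F'}\eta'$ for arbitrary environments $\eta,\eta'$. If all
conflicts of $(\theta,\theta')$ lie in $\bnd{\F}\times\bnd{\F'}$, then there are
none.
\end{lem}
\begin{proof}
We use induction on the total number of equations in $\F$ and $\F'$. Suppose
that there is a conflict. Then neither suffix is empty, say
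\[
\F=(\sigma X=f_X)\,\F_1\qquad\text{and}\qquad\F'=(\sigma'X'=f'_{X'})\,\F'_1.
\]
By Definition~\ref{def:solution}, $\theta$ is also the solution of $\F_1$ in
some environment. By the induction hypothesis for $\F_1$ and $\F'$, the
conflicts cannot all lie in $\bnd{\F_1}\times\bnd{\F'}$. So there is a conflict
$(X,Y')$. Symmetrically, there is a conflict $(Y,X')$. As $Y\in\bnd{\F}$ and
$Y'\in\bnd{\F'}$,
\[
\rank(X)\le\rank(Y)=\rank'(X')\le\rank'(Y')=\rank(X),
\]
and therefore $\sigma=\sigma'$.

\emph{Both signs are $\mu$.} Put $\theta_0=\sem{\F_1}(\eta[X:=\false])$. By
Definition~\ref{def:solution} and Lemma~\ref{lem:basic}(a,b), we have
$\theta(X)=\sem{f_X}\theta_0$, $\theta_0\le\theta$ and $\theta_0(X)=\false$. So
every conflict of $(\theta_0,\theta')$ is a conflict of $(\theta,\theta')$ whose
first component is not $X$. By the induction hypothesis for $\F_1$ and $\F'$,
the pair $(\theta_0,\theta')$ has no conflict. Lemmata~\ref{lem:local}(b)
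and~\ref{lem:basic}(c) give
\[
\theta(X)=\sem{f_X}\theta_0\le\sem{f'_{Y'}}\theta'=\theta'(Y'),
\]
contradicting that $(X,Y')$ is a conflict.

\emph{Both signs are $\nu$.} Dually, put
$\theta'_0=\sem{\F'_1}(\eta'[X':=\true])$. Then $\theta'\le\theta'_0$ and
$\theta'_0(X')=\true$, so $(\theta,\theta'_0)$ has no conflict by the induction
hypothesis for $\F$ and $\F'_1$. Hence
\[
\theta(Y)=\sem{f_Y}\theta\le\sem{f'_{X'}}\theta'_0=\theta'(X'),
\]
contradicting that $(Y,X')$ is a conflict.
\end{proof}

\subsection{Bisimilar Formulae Have Equal Values}

\begin{thm}[Reniers and Willemse]\label{thm:main}
Let $\E$ and $\E'$ be closed equation systems. If a formula $f$ in $\G_\E$ is
bisimilar to a formula $f'$ in $\G_{\E'}$, then for all environments
$\eta,\eta'$,
\[
\sem{f}(\sem{\E}\eta)=\sem{f'}(\sem{\E'}\eta').
\]
\end{thm}
\begin{proof}
Let $R$ be a bisimulation containing $(f,f')$. All pairs of variables in $R$ lie
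in $\bnd{\E}\times\bnd{\E'}$, so $(\sem{\E}\eta,\sem{\E'}\eta')$ has no conflict
by Lemma~\ref{lem:main}. By Lemma~\ref{lem:local}(a), the left-hand side is at
most the right-hand side. The bisimulation $R^{-1}$ gives the opposite
inequality.
\end{proof}

Taking $\E'=\E$ and $f'=f$ shows that these values do not depend on the
environment, which is omitted from the notation in~\cite{RW10}.

\begin{rem}
Section~4 of~\cite{RW10} assumes that an operation $\mathsf{reduce}$ has been
applied, which turns the nodes $\true$ and $\false$ into self-loops decorated by
$\{0\}$ and $\{1\}$. Our proof does not need this step, but
Theorem~\ref{thm:main} also covers bisimilarity of the reduced graphs. Replace
$\true$ and $\false$ everywhere by fresh variables $T$ and $F$, and insert
$(\nu T=T)\,(\mu F=F)$ directly after the possibly empty block of equations of
rank $0$. No old rank changes, and the reduced graph is the constant-free part
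of the structure graph of the new system. No value changes either. Indeed, for
environments with $\eta(T)=\true$ and $\eta(F)=\false$, corresponding suffixes of
the old and new systems have the same solution, by induction on their length:
an inserted equation leaves $\eta$ as it is, and in every other equation $T$ and
$F$ evaluate to the constants they replace.
\end{rem}

\section{Application}\label{sec:app}

The proof of Lemma~\ref{lem:main} never inspects an edge of a graph. It
therefore also proves the soundness of consistent consequence~\cite{GW12},
which we state for a pair of closed systems.

\begin{cor}\label{cor:cc}
Let $\E$ and $\E'$ be closed and let $R\subseteq\bnd{\E}\times\bnd{\E'}$.
Suppose that, for all $(X,X')\in R$, we have $\rank(X)=\rank'(X')$, and
$\sem{f_X}\eta\le\sem{f'_{X'}}\eta'$ whenever $(\eta,\eta')$ has no conflict
with respect to $R$. Then $(\sem{\E}\eta)(X)\le(\sem{\E'}\eta')(X')$ for all
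$(X,X')\in R$ and all $\eta,\eta'$.
\end{cor}
\begin{proof}
The only properties of $R$ used in the proof of Lemma~\ref{lem:main} are
equality of ranks and Lemma~\ref{lem:local}(b), and both are assumed here. Take
$\F=\E$ and $\F'=\E'$.
\end{proof}

\begin{exmp}
Consider the systems
\[
(\nu X=Y\wedge(Y\vee X))\,(\mu Y=(X\wedge X)\vee Y)
\qquad\text{and}\qquad
(\nu X'=Y')\,(\mu Y'=X'\vee Y').
\]
The nodes $X$ and $X'$ are not bisimilar, as only $X$ is decorated by $\up$. By
absorption and idempotence, however, the relation $\{(X,X'),(Y,Y')\}$ and its
converse both satisfy the hypotheses of Corollary~\ref{cor:cc}. So $X$ and $X'$
have the same value.
\end{exmp}

\section{Conclusions}\label{sec:concl}

We have derived the invariance of solutions of closed equation systems under
bisimilarity from the definition of a solution alone. Allowing the two suffixes
to shrink independently removes the need to align the systems, and with it the
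need for normal forms, simultaneous fixed points and strategies.

The argument relies on there being finitely many equations and only two truth
values, so that one unfolding reaches a fixed point. As it stands, it does not
apply to parameterised equation systems over infinite data domains, which are
treated in~\cite{Wil10}.

\begin{thebibliography}{10}

\bibitem{BKP20}
P.~Baldan, B.~K\"onig and T.~Padoan.
Abstraction, up-to techniques and games for systems of fixpoint equations.
In \emph{CONCUR 2020}, LIPIcs, 2020. Full version: arXiv:2003.08877.

\bibitem{CKW18}
S.~Cranen, J.J.A.~Keiren and T.A.C.~Willemse.
Parity game reductions.
\emph{Acta Informatica} 55, 2018. arXiv:1603.06422.

\bibitem{DGW17}
M.~van Delft, H.~Geuvers and T.A.C.~Willemse.
A formalisation of consistent consequence for Boolean equation systems.
In \emph{ITP 2017}, LNCS, Springer, 2017.

\bibitem{GW12}
M.W.~Gazda and T.A.C.~Willemse.
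Consistent consequence for Boolean equation systems.
In \emph{SOFSEM 2012}, LNCS, Springer, 2012.

\bibitem{KRW12}
J.J.A.~Keiren, M.A.~Reniers and T.A.C.~Willemse.
Structural analysis of Boolean equation systems.
\emph{ACM Transactions on Computational Logic} 13(1), 2012. arXiv:1002.3222.

\bibitem{KW09}
J.J.A.~Keiren and T.A.C.~Willemse.
Bisimulation minimisations for Boolean equation systems.
In \emph{Haifa Verification Conference 2009}, LNCS, Springer.

\bibitem{Mad97}
A.~Mader.
\emph{Verification of Modal Properties Using Boolean Equation Systems}.
PhD thesis, Technische Universit\"at M\"unchen, 1997.

\bibitem{NP24}
T.~Neele and J.~van de Pol.
Operations on fixpoint equation systems.
\emph{Logical Methods in Computer Science} 20(3), 5:1--5:32, 2024.
arXiv:2304.07162.

\bibitem{RW10}
M.A.~Reniers and T.A.C.~Willemse.
Analysis of Boolean equation systems through structure graphs.
In \emph{SOS 2009}, EPTCS, pages 92--107, 2010. arXiv:1002.2873.

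\bibitem{Wil10}
T.A.C.~Willemse.
Consistent correlations for parameterised Boolean equation systems with
applications in correctness proofs for manipulations.
In \emph{CONCUR 2010}, LNCS, Springer, 2010.

\end{thebibliography}

\end{document}
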